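# Task Allocation on Networks without Fines

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester allocates one task through a social network. Each worker privately knows her cost, her quality distribution and her neighbours, and quality is verified after execution. The known truthful mechanism for this problem can fine an unlucky worker. We ask how much welfare can be secured when no payoff may be negative. We allow randomized mechanisms for risk-neutral workers, and require dominant-strategy truthfulness, individual rationality in expectation, and no expected deficit under truthful reports. Suppose the requester knows the number $n$ of workers, and knows that the best worker's cost is at most a fraction $\rho\in(0,1)$ of her expected quality. Then the optimal approximation ratio is
$$\frac{1+n\rho+\sqrt{1+n^2\rho^2}}{2}$$
up to a factor $1+O(n^{-1/2})$, uniformly in $\rho$. One mechanism achieves this on every network, and the lower bound holds even when all workers are the requester's neighbours. If the $\alpha$-th moments of the qualities, $\alpha>1$, are bounded relative to their means and $1/n\le\rho\le1/2$, the optimal ratio is $\Theta((n\rho)^{1/\alpha})$. For unrestricted qualities, also excluding a deficit under false reports raises the optimal ratio to exactly $n$.

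## 1 Introduction

A requester who needs a task done often knows only a few of the people able to do it. To find a good worker, she must persuade her contacts to invite their competitors, and she must learn how well each candidate is likely to perform. Zhang, Zhang and Zhao [2022] address both problems with the PEV-based Diffusion Mechanism. The selected worker receives the verified quality of her output minus a price set by the other workers' reports.

This payoff can be negative. Suppose two neighbours of the requester have zero cost, and each delivers quality $0$ or $2$ with equal probability. The selected one is charged $1$ whenever she fails, although she was honest. A requester can withhold a reward from a stranger reached through referrals, but she can seldom collect a fine. We therefore ask what verification can achieve without fines.

The obstacle is imitation. A good worker must be paid enough to cover her cost. A weak worker who occasionally produces the same output can claim to be good, collect this pay when she is lucky, and lose nothing otherwise. Either the good worker is hired less often, or every potential imitator is paid to stay away.

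We propose the *Buyout Diffusion Mechanism*, which combines the two remedies. It divides the task into lottery tickets and compensates each worker for the tickets she does not get. The compensation rises with competition, so the payment that deters imitation also rewards invitations. Let $m=n\rho$ and
$$\varphi(m)=\tfrac12\left(1+m+\sqrt{1+m^2}\right).$$
In the model of Section 2, we prove the following.

- The mechanism has ratio at most $(1+2/n)\varphi(m)$ on every network. No fine-free mechanism has ratio below $(1-7/\sqrt n)\varphi(m)$, even without a network. Thus, once fines are forbidden, relying on invitations costs asymptotically nothing in the worst case.
- The shape of the quality distributions matters. Consider a class of distributions closed under scaling and risk reduction, and let $1/n\le\rho\le1/2$. Let $K(m)$ be the largest factor by which the best $1/m$ fraction of outcomes can exceed the mean. The optimal ratio is $\Theta(K(m))$ without a network. On networks we match this for moment classes, and within a logarithmic factor for every such class.

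These results require budget balance only under truthful reports, which is weaker than the requirement of Zhang et al. Section 3.3 shows that some relaxation is necessary. With their requirement, dominant strategies and arbitrary quality distributions, a uniform lottery is optimal.

### 1.1 Related Work

Porter et al. [2002] introduced task allocation with private costs and success probabilities. Their single-task mechanism is efficient, fines failures and pays nothing to losers. They name large fines as a drawback and suggest verifying costs to reduce them. Here costs cannot be verified, and losers are paid.

Mechanisms with invitations go back to Li et al. [2017], on which the PEV-based Diffusion Mechanism builds. Neither mechanism has a finite welfare ratio, because on a path the first agent can keep the item or task. The randomized diffusion auction of Zhang et al. [2026] has a welfare guarantee with an additive error for values in $[0,1]$. It collects payments from buyers and has no execution uncertainty. Like that work, Section 3.2 orders agents by their distance from the requester.

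Paying with a share of the output, or with an option on it, is standard in security-bid auctions [DeMarzo et al., 2005]. Che and Kim [2010] showed that such auctions can select the wrong bidder when costs are private. Cash subsidies that screen agents with limited funds appear in Che et al. [2013]. These analyses are Bayesian. Our unit-by-unit prices adapt the multi-unit Vickrey rule, as in Ausubel [2004]. We know of no earlier tight worst-case welfare bound for fine-free allocation with private costs and quality distributions, with or without a network.

Section 2 sets up the model. Section 3 gives the mechanisms and lower bounds, and Section 4 concludes.

## 2 The Model

We use the setting of Zhang et al. [2022] and allow randomization. There are a requester $s$ and agents $N=\{1,\dots,n\}$, where $n\ge2$ is known. Agent $i$ has a private type $(f_i,c_i,r_i)$:

- her *probability of quality* (PoQ) $f_i$ is the finitely supported distribution of her quality $Q_i\ge0$;
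- $c_i\ge0$ is her cost of performing the task;
- $r_i$ is her set of neighbours.

Qualities are independent. Write $\mu_i=\mathbb E[Q_i]$ and $v_i=\mu_i-c_i$. Each agent reports a PoQ and a cost, and invites a subset of $r_i$. The *participants* $I$ are the agents reachable from $s$ through invitations. The network is a *star* if all agents are neighbours of $s$.

**Definition 1.** A *verified contract mechanism* reads the participants' reports and selects at most one participant, choosing $i$ with probability $x_i$. It then observes the delivered quality and gives each participant a payoff with finite expectation. It is *fine-free* if payoffs are never negative.

An agent's utility is her payoff, less her cost if she is selected. The requester's utility is the delivered quality less all payoffs. The expected welfare is $W=\sum_i x_iv_i$.

**Definition 2.** A mechanism is *incentive compatible* (IC) if reporting truthfully and inviting all neighbours maximizes each agent's expected utility, whatever the others' types and reports. It is *individually rational* (IR) if this utility is non-negative. It is *weakly budget balanced* (WBB) if the requester's expected utility is non-negative when all agents are truthful. We call it *admissible* if it is fine-free, IC, IR and WBB.

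**Definition 3.** Let $\rho\in(0,1)$ and $\gamma\ge1$. A mechanism has *ratio $\gamma$ at cost level $\rho$* if, at every truthful profile, $W\ge v_i/\gamma$ for each participant $i$ with $c_i\le\rho\mu_i$.

The other agents may have arbitrary costs. If the best worker meets the cost condition, the mechanism obtains a $1/\gamma$ fraction of the optimal welfare. All agents meet it in the profiles used for our lower bounds. Mechanisms may depend on $n$ and $\rho$, and $m=n\rho$ throughout.

## 3 The Mechanism

We first allow all PoQs and then restrict their tails. Finally, we discuss the budget under false reports.

### 3.1 With Arbitrary Execution Risk

The function
$$\psi(a)=\frac{a-a^2/2}{1-a}=a+\frac{a^2}{2(1-a)}$$
increases on $(0,1)$, and solving a quadratic gives $\psi(1/\varphi(t))=1/t$ for $t>0$. Also $t\le\varphi(t)\le t+1$, and $\varphi(t)/t$ decreases.

Set $a=1/\varphi((n+2)\rho)$. For $y\in[0,a]$, define
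$$h(y)=\frac{a-y}{1-y},\qquad \frac1{\sigma(y)}=h(y)+\frac{1-h(y)}{\rho}.$$
On this interval $\sigma$ is continuous and decreasing, with values in $(0,1]$. Put $\sigma(y)=0$ for $y>a$, and let
$$b(y)=\int_0^y\sigma(t)\,dt,\qquad w=b(a).$$

> **Buyout Diffusion Mechanism**
>
> INPUT: the participants' reports.
>
> 1. For $i\in I$ and $y\in[0,a]$, let $z_i(y)=\mu_i-c_i/\sigma(y)$, using reported values. Her *demand* $d_i(z)$ at price $z\ge0$ is the length of $\{y\in[0,a]:z_i(y)>z\}$.
> 2. Let $z^*=\min\{z\ge0:\sum_{i\in I}d_i(z)\le1\}$.
> 3. If $z^*=0$, set $x_i=d_i(0)$. Otherwise use any fixed rule to choose $x_i\in[d_i(z^*),d_i(z^*-)]$ with $\sum_i x_i=1$.
> 4. Let $R_i(y)=\min\{z\ge0:\sum_{j\in I\setminus\{i\}}d_j(z)\le1-y\}$. Give each participant the cash amount
> $$\tau_i=\int_{x_i}^a\sigma(y)R_i(y)\,dy.$$
> 5. Select agent $i$ with probability $x_i$. If she delivers quality $q$, also pay her $q\,b(x_i)/x_i$.
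>
> OUTPUT: the allocation and the payoffs.

Each $d_i$ is non-increasing and right-continuous, and it vanishes for $z\ge\mu_i$. Hence the minima exist and Step 3 is feasible.

Intuitively, an agent may hold up to $a$ units of probability, and unit $y$ carries a share $\sigma(y)$ of her output. For a unit she does not hold, she receives that share of the price at which the others would release it.

**Example 1.** Let $n=6$ and $\rho=1/6$. Then $a=1/2$, $\sigma(y)=(1-y)/(3.5-y)$ and $w\approx0.115$. Take the path $s,1,\dots,6$, with $\mu_i=i$ and zero costs. The price is $z^*=4$. Agents 5 and 6 are each selected with probability $1/2$, and the selected one receives a share $2w$ of her output. Each other agent receives $5w$, whereas agent 1 would expect only $w$ if she invited nobody. The welfare is $5.5$, and the requester expects about $1.95$. The PEV-based Diffusion Mechanism selects agent 1, giving welfare $1$ and leaving the requester nothing.

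The analysis uses two lemmas, proved in Appendices A.1 and A.2.

**Lemma 1.** *If $0\le y<x_i$, then $z_i(y)\ge z^*\ge R_i(y)$. If $x_i<y\le a$, then $z_i(y)\le z^*\le R_i(y)$.*

**Lemma 2.** *If $y_1,\dots,y_n\in[0,a]$ and $Y=\sum_i y_i\le1$, then*
$$\sum_{i=1}^n\big(w-b(y_i+1-Y)\big)\le\sum_{i=1}^n\big(y_i-b(y_i)\big).$$

**Theorem 1.** *On every network, the Buyout Diffusion Mechanism is admissible and has ratio $\varphi((n+2)\rho)\le(1+2/n)\varphi(m)$ at cost level $\rho$.*

*Proof.* All payoffs are non-negative by construction.

**Incentive Compatibility and Individual Rationality.** Fix the others' reports and a participant $i$. Compute $z_i$ from her true type, and compute $R_i$ with all her neighbours invited. Her PoQ and cost reports do not enter $R_i$, and withholding invitations can only lower it. A report that gives her probability $x$ therefore yields expected utility at most
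$$b(x)\mu_i-xc_i+\int_x^a\sigma R_i
=\int_0^x\sigma z_i+\int_x^a\sigma R_i
\le\int_0^a\sigma\max\{z_i,R_i\}.$$
By Lemma 1, the truthful report attains the last expression, which is non-negative.

**Weak Budget Balance.** Before paying cash, the requester expects to keep $\Pi_i=(x_i-b(x_i))\mu_i$ from agent $i$. For $z\ge0$, let $y_i(z)=\min\{x_i,d_i(z)\}$, with $y_i(z)=0$ for non-participants, and let $Y(z)=\sum_i y_i(z)$. The function $y-b(y)$ is non-decreasing, and $y_i(z)=0$ for $z\ge\mu_i$. Thus
$$\Pi_i\ge\int_0^\infty\big(y_i(z)-b(y_i(z))\big)\,dz.\tag{1}$$

We claim that $y>x_i$ and $R_i(y)>z$ together imply $y>y_i(z)+1-Y(z)$. If $z<z^*$, then $y_j(z)=x_j$ for all $j$ and $Y(z)=1$, so the claim is immediate. If $z\ge z^*$, then $y_j(z)=d_j(z)$ for all participants $j$, and $R_i(y)>z$ means $Y(z)-y_i(z)>1-y$.

Writing $R_i(y)=\int_0^\infty\mathbf 1[R_i(y)>z]\,dz$, we obtain
$$\tau_i\le\int_0^\infty\big(w-b(y_i(z)+1-Y(z))\big)\,dz.\tag{2}$$
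Lemma 2, applied at each $z$, now gives $\sum_i\tau_i\le\sum_i\Pi_i$.

**Ratio.** If $x_j>0$, then $v_j\ge z_j(0)\ge z^*$. Also $\sum_jx_j=1$ unless $z^*=0$. Hence every participant $i$ satisfies
$$W\ge x_iv_i+(1-x_i)z^*.$$
Suppose $c_i\le\rho\mu_i$. If $x_i=a$, we are done. Otherwise Lemma 1 and continuity give
$$z^*\ge z_i(x_i)=\mu_i-h(x_i)c_i-(1-h(x_i))c_i/\rho\ge h(x_i)v_i.$$
Therefore $W\ge x_iv_i+(a-x_i)v_i=av_i$. ∎

The next theorem shows that the function $\varphi$ cannot be improved. It allows payoffs to depend arbitrarily on the reports and the verified quality.

**Theorem 2.** *If an admissible mechanism on the star has ratio $\gamma$ at cost level $\rho$, then*
$$\gamma\ge\max\{m,\ (1-7/\sqrt n)\varphi(m)\}.$$
*This holds even with two quality levels. If $m>1$, no admissible mechanism with a deterministic allocation has a finite ratio.*

*Proof.* Put $a=1/\gamma$ and fix a large $H$. For $\mu\in[0,H]$, let $f^\mu$ deliver quality $H$ with probability $\mu/H$, and $0$ otherwise. In the *base profile*, every agent has PoQ $f^1$ and cost $0$. Let $u_i$ and $x_i$ be the utilities and selection probabilities there. The welfare is at most $1$, so WBB and feasibility give
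$$\sum_i u_i\le1,\qquad\sum_i x_i\le1.\tag{3}$$

Fix $i$, and keep the others truthful at the base type. For each report of $i$, her expected payoff is an affine function of her true mean. This function is non-negative on $[0,H]$, because there are no fines. Let $A_0$ be the function for the base report, so $u_i=A_0(1)$.

For $\mu\in[1,H]$, let $A_\mu$ and $x(\mu)$ be her payoff function and selection probability when she reports $(f^\mu,\rho\mu)$. That type has truthful utility $V(\mu)=A_\mu(\mu)-\rho\mu x(\mu)$. With $v=(1-\rho)\mu$, the ratio requires $x(\mu)v+1-x(\mu)\ge av$. For $v>1$ this gives
$$x(\mu)\ge\xi(\mu):=\frac{av-1}{v-1}.\tag{4}$$

**(i) Imitating the best type.** By IC and $A_H(0)\ge0$,
$$u_i\ge A_H(1)\ge A_H(H)/H=V(H)/H+\rho x(H).\tag{5}$$
IR gives $V(H)\ge0$. Summing over $i$ yields $1\ge m\xi(H)$, and letting $H\to\infty$ proves $\gamma\ge m$. For a deterministic allocation and large $H$, (4) forces $x(H)=1$, so $m\le1$.

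**(ii) Imitating intermediate types.** Assume for now that $\gamma>1$ and
$$\delta:=\rho+\frac{\rho}{\gamma-1}<\frac13.$$
By IC, $V$ is the upper envelope of the affine functions $t\mapsto A_\mu(t)-\rho t\,x(\mu)$, and it touches the $\mu$-th one at $t=\mu$. So $V$ is convex and Lipschitz on $[1,H]$. Wherever it is differentiable,
$$u_i\ge A_\mu(1)=V(\mu)-(\mu-1)V'(\mu)+\rho x(\mu).$$
Let $G(\mu)=(V(\mu)-u_i)/(\mu-1)$ and $\mu_0=\gamma/(1-\rho)$. The last inequality and (4) give
$$G'(\mu)\ge\frac{\rho\,\xi(\mu)}{(\mu-1)^2}\quad\text{for almost every }\mu\in[\mu_0,H].$$

We bound $G$ at both ends. By (5), $G(H)\le u_i-\rho\xi(H)$. The type $(f^{\mu_0},\rho\mu_0)$ can submit the base report, and $A_0(H)\ge0$, so
$$V(\mu_0)\ge u_i\frac{H-\mu_0}{H-1}-\rho\mu_0x_i.$$
Since $\rho\mu_0/(\mu_0-1)\le\delta$, it follows that $G(\mu_0)\ge-u_i/(H-1)-\delta x_i$.

Integrate $G'$, sum over $i$ using (3), and let $H\to\infty$. The result is
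$$1+\delta\ge m\left(a+\int_{\mu_0}^\infty\frac{\xi(\mu)}{(\mu-1)^2}\,d\mu\right).$$
Substituting $v=(1-\rho)\mu$, the integral equals
$$(1-\rho)\int_\gamma^\infty\frac{(av-1)\,dv}{(v-1)(v-1+\rho)^2}
\ge(1-2\delta)\int_\gamma^\infty\frac{av-1}{(v-1)^3}\,dv
=(1-2\delta)\frac{a^2}{2(1-a)}.$$
Here we used $(1-\rho)(1-\rho/(\gamma-1))^2\ge1-2\delta$. Thus $(1-3\delta)m\,\psi(a)\le1$, and so
$$\gamma\ge\varphi((1-3\delta)m)\ge(1-3\delta)\varphi(m).\tag{6}$$

**(iii) A uniform bound.** Let $\varepsilon=n^{-1/2}$. We may assume $\varepsilon<1/7$. If $m\ge\sqrt n$, then $\gamma\ge m\ge(1-\varepsilon)\varphi(m)$.

Otherwise $\rho<\varepsilon$. The mechanism also has ratio $\gamma'=\gamma+\varepsilon m$, and $\gamma'\le(1+\varepsilon)\gamma$ by (i). Since $\gamma'-1\ge\rho/\varepsilon$, the value of $\delta$ for $\gamma'$ is at most $2\varepsilon<1/3$. Applying (6) to $\gamma'$ gives
$$\gamma\ge\frac{1-6\varepsilon}{1+\varepsilon}\varphi(m)\ge(1-7\varepsilon)\varphi(m).\qquad∎$$

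Dividing all qualities and costs by $H$ gives the same bound for a task that either succeeds or fails. Together, Theorems 1 and 2 determine the optimal ratio within a factor $1+O(n^{-1/2})$. It tends to $1$ exactly when $n\rho\to0$, and for $\rho=1/n$ it tends to $1+1/\sqrt2$.

### 3.2 With Bounded Execution Risk

Theorem 2 uses workers whose mean comes from a rare, large outcome. We now measure how much of the loss is due to such workers.

**Definition 4.** A *risk class* $\mathcal F$ is a set of PoQs that contains one with positive mean and is closed under positive scaling and mean-preserving contraction. For $t\ge1$, let $T_t(f)$ be the mean of the best $1/t$ fraction of the outcomes of $f$, splitting an atom if necessary. With the supremum over members of positive mean, define
$$K(t)=\sup_{f\in\mathcal F}\frac{T_t(f)}{\mathbb E_f[Q]},\qquad
\overline K(t)=\sum_{0\le j\le\log_2t}K(2^j).$$

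We have $1\le K(t)\le t$. The function $K$ is non-decreasing, and $K(t)/t$ is non-increasing.

In this subsection, true and reported PoQs lie in a known risk class, and $1/n\le\rho\le1/2$. Put $\beta=3\rho/2$ and
$$g_i(z)=\beta\,\mathbb E[(Q_i-z)^+]-c_i.$$
Agent $i$ *qualifies at* $z>0$ if $g_i(z)\ge z/(8n)$. For $S\subseteq I$, let $\Lambda(S)$ be the largest $z\in\{2^j:j\in\mathbb Z\}$ such that the members of $S$ qualifying at $z$ have means summing to at least $z$. Set $\Lambda(S)=0$ if there is no such $z$. The condition at $z$ implies the condition at $z/2$, and $\Lambda$ is monotone in $S$.

Let $M=2^J$ be the least power of two with $M\ge12m+1$. Set $k=4K(M)$ on stars, and $k=4\sum_{j=0}^JK(2^j)$ on general networks.

> **Option Diffusion Mechanism**
>
> INPUT: the participants' reports.
>
> 1. Order the participants by distance from $s$, breaking ties by index. Let $P_i$ be the predecessors of $i$, and let $I_{-i}$ be the participants reachable without $i$.
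> 2. Using reported values, set
> $$\kappa_i=\max\{2\Lambda(P_i),\Lambda(I_{-i})\},\qquad\ell_i=\max\{2\Lambda(P_i),\Lambda(I\setminus\{i\})\}.$$
> 3. Call $i$ a *holder* if $g_i(\kappa_i)>0$ and $g_i(\kappa_i)\ge\ell_i/(8n)$.
> 4. Select each holder with probability $1/k$. If holder $i$ is selected and delivers $q$, pay her $\beta(q-\kappa_i)^+$.
> 5. Give every other participant the cash amount $\tau_i=\ell_i/(8nk)$.
>
> OUTPUT: the allocation and the payoffs.

Intuitively, a holder is paid only for quality above a threshold, which a weak worker with a light tail seldom reaches. Invitations leave her threshold unchanged and can only raise her cash offer. Step 4 is feasible by the following lemma, proved in Appendix A.3.

**Lemma 3.** *There are at most $k$ holders.*

**Theorem 3.** *Let $\mathcal F$ be a risk class and $1/n\le\rho\le1/2$. The Option Diffusion Mechanism is admissible. Its ratio at cost level $\rho$ is $O(K(m))$ on stars and $O(\overline K(m))$ on all networks, with absolute constants. Every admissible mechanism on the star has ratio at least $K(m)/3$.*

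*Proof.* All payoffs are non-negative.

**Incentive Compatibility and Individual Rationality.** A path that uses an invitation of $i$ is longer than her distance from $s$. Hence $P_i$ does not depend on her report. Neither does $I_{-i}$, so $\kappa_i$ does not either. The level $\ell_i$ does not depend on her PoQ or cost report, and it is largest when she invites everyone. Any report therefore gives her at most
$$\frac1k\max\Big\{g_i(\kappa_i),\frac{\ell_i}{8n}\Big\},$$
evaluated at her true type with all invitations made. The truthful report attains this non-negative value.

**Weak Budget Balance.** Let $L=\Lambda(I)$. A holder has $g_i(0)>0$, so she qualifies at all small $z$ and has positive mean. Thus, if $L=0$, there are no holders and no payoffs.

For $L>0$, let $C$ consist of the agents who qualify at $L$ and have $\Lambda(P_i)<L$. This is the shortest initial segment of the agents qualifying at $L$ whose means sum to at least $L$. Each member has $\kappa_i\le\ell_i\le L$, so she is a holder.

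Since $\beta\le3/4$, the requester expects to keep at least $\mu_i/(4k)$ from each holder, and hence at least $L/(4k)$ in total. Every $\ell_i$ is at most $2L$, so the cash totals at most $L/(4k)$.

**Ratio.** Holders have non-negative expected utility, so the same calculation gives $W\ge L/(4k)$. Suppose $c_i\le\rho\mu_i$ and $\mu_i>0$. For $0<z\le\mu_i/4$,
$$g_i(z)\ge\rho(\mu_i-3z)/2\ge\rho z/2\ge z/(8n).$$
Hence $L>\mu_i/8$ and $W\ge v_i/(32k)$. Since $M<26m$ and $K(t)/t$ is non-increasing, $k$ has the stated order.

**Lower Bound.** Take $f\in\mathcal F$ with mean $1$, and let $H=T_m(f)$. Contract its best $1/m$ fraction to a single point, and contract the rest to a single point. The resulting PoQ lies in $\mathcal F$, has mean $1$, and delivers $H$ with probability at least $1/m$. Give every agent this PoQ and zero cost.

The PoQ that surely delivers $H$ also lies in $\mathcal F$. If one agent instead has that PoQ and cost $\rho H$, ratio $\gamma$ requires selecting her with probability $x\ge1/\gamma-2/H$. By IR, her expected payoff is at least $\rho Hx$.

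In the original profile, she can imitate this type. As there are no fines, she expects at least $\rho Hx/m=Hx/n$. Summing over agents and using WBB gives $1\ge H/\gamma-2$. Taking the supremum over $f$ proves $\gamma\ge K(m)/3$. ∎

**Corollary 1.** *Fix $\alpha>1$ and $D>1$, and allow exactly the PoQs with $\mathbb E[Q^\alpha]\le(D\,\mathbb E[Q])^\alpha$. For $1/n\le\rho\le1/2$, the optimal ratio is $\Theta(m^{1/\alpha})$, both on stars and over all networks. The constants depend only on $\alpha$ and $D$.*

*Proof.* This is a risk class by Jensen's inequality, and Hölder's inequality gives $K(t)\le Dt^{1/\alpha}$. Conversely, let $Q=1+(D-1)t^{1/\alpha}$ with probability $1/t$, and $Q=1$ otherwise. Then $1\le\mathbb E[Q]\le\|Q\|_\alpha\le D$, so this PoQ is allowed and $K(t)\ge(D-1)t^{1/\alpha}/D$. Thus $K(m)$ and $\overline K(m)$ both have order $m^{1/\alpha}$. ∎

In particular, a fixed positive bound on the ratio of standard deviation to mean lowers the optimal ratio from order $n\rho$ to order $\sqrt{n\rho}$.

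### 3.3 The Budget under False Reports

Our mechanisms pay cash out of expected output, so false reports can cause a deficit. The PEV-based Diffusion Mechanism never has one. Without fines, this protection can be kept, but it costs either dominant strategies or the improvement over a lottery. The proof is in Appendix A.4.

**Proposition 1.**

*(a) The payoffs of either mechanism can be changed so that they are non-negative and their sum never exceeds the delivered quality. Each agent's expected utility from every report is unchanged, provided the others report their true PoQs. Truthfulness is then an ex post equilibrium, with the same ratio.*

*(b) Allow all PoQs. Suppose an admissible mechanism must give the requester non-negative expected utility for all reports and all true PoQs. Then the optimal ratio is exactly $n$, for every $\rho\in(0,1)$.*

## 4 Conclusion

We determined, asymptotically and with the sharp constant, the welfare that verified contracts can guarantee without fines for arbitrary PoQs. We also showed that under tail restrictions the loss depends on the upper tail of the PoQ, whereas the PEV-based Diffusion Mechanism uses only its mean.

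Several questions remain. We have not found the exact optimum for each finite $n$. For light-tailed classes, our bounds on networks differ by a factor of up to $O(\log 2m)$. Our mechanisms pay agents who do no work, so they rely on genuine identities and a known $n$. They also do not promise the requester what she would earn from her neighbours if fines were allowed.

## A Appendix

### A.1 Proof of Lemma 1

By construction, $d_j(z)\le x_j$ for $z\ge z^*$, and $d_j(z)\ge x_j$ for $0\le z<z^*$. Recall that $z_i$ is non-increasing.

Let $y<x_i$. If $z^*=0$, then $y<d_i(0)$, so $z_i(y)>0$. Otherwise $y<d_i(z)$ for every $z<z^*$, so $z_i(y)\ge z^*$. Moreover, $\sum_{j\ne i}d_j(z^*)\le1-x_i\le1-y$, which gives $R_i(y)\le z^*$.

Let $y>x_i$. Then $y>d_i(z^*)$, so $z_i(y)\le z^*$. For $0\le z<z^*$ we have $\sum_{j\ne i}d_j(z)\ge1-x_i>1-y$. Hence $R_i(y)\ge z^*$. ∎

### A.2 Proof of Lemma 2

On $[0,a]$ we have $\sigma(y)\le\rho/(1-h(y))=\rho(1-y)/(1-a)$. Therefore
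$$w\le\rho\psi(a)=\frac1{n+2},\qquad a\sigma(0)\le\frac{\rho a}{1-a}\le2\rho\psi(a),$$
and so $nw+a\sigma(0)\le1$.

Put $\eta=1-Y$. If $\eta\ge a$, the left side of the lemma is zero and the right side is non-negative.

Suppose $\eta<a$. The function $w-b$ is convex on $[0,\infty)$ and vanishes at $y_i+1$. Hence $w-b(y_i+\eta)\le Y(w-b(y_i))$. Let $B=\sum_i b(y_i)$, so $B\le\sigma(0)Y$. The right side of the lemma exceeds the left side by at least
$$Y-B-Y(nw-B)=Y(1-nw)-\eta B\ge Y(1-nw-a\sigma(0))\ge0.\qquad∎$$

### A.3 Proof of Lemma 3

We first note a tail bound. If $z>0$, $t\ge1$ and $\mathbb E[(Q_i-z)^+]\ge z/t$, then $\mu_i\ge z/K(t)$. Indeed, if $\Pr[Q_i>z]\ge1/t$, then $T_t(f_i)\ge z$. Otherwise $T_t(f_i)\ge t\,\mathbb E[Q_i\mathbf 1_{Q_i>z}]\ge z$.

**Claim.** *Let $z$ be a power of two and $0\le j\le J$. At most $2K(M/2^j)$ participants satisfy both $\Lambda(P_i)<z$ and $g_i(z)\ge2^jz/(8n)$.*

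Since $8n\beta=12m\le M$, the tail bound shows that each such agent has $\mu_i\ge z/K(M/2^j)$. They all qualify at $z$. The last of them has $\Lambda(P_i)<z$, so the means of the others sum to less than $z$. There are thus fewer than $K(M/2^j)+1$ of them, which proves the claim.

Let $L=\Lambda(I)$. As shown in the proof of Theorem 3, there are no holders if $L=0$. For $L>0$, we divide the holders into three groups.

**(i)** Holders with $\Lambda(P_i)=L$ have $\kappa_i=\ell_i=2L$, so they qualify at $2L$. By the claim there are at most $2K(M)$ of them.

**(ii)** Holders with $\Lambda(P_i)<L$ who qualify at $L$ also number at most $2K(M)$.

**(iii)** Any other holder does not qualify at $L$, so $\Lambda(I\setminus\{i\})=L$ and $\ell_i=L$. On a star this gives $\kappa_i=L$. She would then qualify at $L$, so this group is empty on stars.

In general, each member of group (iii) satisfies
$$g_i(2\Lambda(P_i))\ge g_i(\kappa_i)\ge L/(8n),$$
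which forces $2\Lambda(P_i)<L$. Consider the first member, and let $z_0=L/M$. Her mean is at least $L/(12m)\ge z_0$, and
$$g_i(z_0)\ge\frac L{8n}-\beta z_0=\frac{(M-12m)z_0}{8n}\ge\frac{z_0}{8n}.$$
Every later member therefore has $\Lambda(P_i)\ge L/2^J$. Thus $2\Lambda(P_i)=L/2^j$ for some $1\le j\le J-1$. The claim with $z=L/2^j$ allows at most $2K(M/2^j)$ members for each $j$.

There are consequently at most $4K(M)$ holders on a star. On any network, their number is at most
$$4K(M)+1+2\sum_{j=1}^{J-1}K(2^j)\le4\sum_{j=0}^JK(2^j).\qquad∎$$

### A.4 Proof of Proposition 1

**(a)** Fix the reports. If agent $j$ is selected, call her output less her output-dependent pay the *residual*. It is non-negative in both mechanisms. Let $\Pi_j$ be $x_j$ times its expectation under her reported PoQ. The budget proofs, applied to the reports, show $\sum_i\tau_i\le\sum_j\Pi_j$.

We also have $\tau_i\le\sum_{j\ne i}\Pi_j$ for each $i$. For the Option Diffusion Mechanism, this holds because $\tau_i>0$ implies $\Pi_i=0$. For the Buyout Diffusion Mechanism, apply Lemma 2 with $y_i(z)$ replaced by $0$. The $i$-th term on its left side is still the integrand of (2), and the other terms are non-negative. Now use (1).

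These are Hall's conditions for supplies $\Pi_j$ and demands $\tau_i$, with all pairs $j\ne i$ connected. Hence there are $F_{ji}\ge0$ with $F_{ii}=0$, $\sum_jF_{ji}=\tau_i$ and $\sum_iF_{ji}\le\Pi_j$.

Remove the cash payments. When $j$ is selected and $\Pi_j>0$, give agent $i$ the fraction $F_{ji}/\Pi_j$ of the residual. Total payoffs never exceed the output. If the others report their true PoQs, agent $i$ expects exactly $\tau_i$ from these fractions, whatever she reports.

**(b)** For the upper bound, draw an agent uniformly from $N$. If she participates and reports $v_i>0$, select her and pay her the whole output. This mechanism is admissible, never has a deficit, and has ratio $n$.

For the lower bound, take the star and the base profile from the proof of Theorem 2. Fix $i$, and let the others report the base type although their true quality is surely $0$. Each report of $i$ again gives an affine payoff function. This function vanishes at $0$, since with no output the budget condition forces all payoffs to be zero almost surely.

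Let $(x_i,A_0)$ correspond to the base report, and $(x(H),A_H)$ to the report $(f^H,\rho H)$. IC for the base type gives $A_0(1)\ge A_H(1)$, and hence $A_0(H)\ge A_H(H)$. IC for the other type gives
$$A_H(H)-\rho Hx(H)\ge A_0(H)-\rho Hx_i.$$
Thus $x_i\ge x(H)$. Selection probabilities depend only on reports, so (4) still applies. Summing over $i$ gives $1\ge n\xi(H)$, and letting $H\to\infty$ gives $\gamma\ge n$. ∎
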